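# Skewon-Type Updates Can Lose a Factor of Order √p under Modified Stiefel Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solonko, Molozhavenko and Rakhuba solved the Muon subproblem on the Stiefel manifold $\mathrm{St}(n,p)$ exactly by a formula $B=-\Phi(\operatorname{msign}(\Phi^*M))$, where the linear map $\Phi$ sends a spectral-norm ball into the feasible set. We prove lower bounds for all such formulas, with $\Phi$ of arbitrary size but independent of the momentum $M$. We give explicit manifolds, obtained by adding or removing constraints, with points at which every such formula attains only an $O(p^{-1/2})$ fraction of the optimum for some $M$. This is tight, since the normalized Riemannian gradient always attains the fraction $p^{-1/2}$. For $n=O(p)$, adding $d\le np/4$ Gaussian linear constraints costs a factor $\Theta(1+\sqrt{d/p})$ with high probability. Prescribing zeros can cost $\Omega(\sqrt{p/\log p})$, with $n=p^{O(\log p)}$. We also determine the optimal loss, up to constants, at every non-orthonormal point of full column rank.

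## 1 Introduction

The Muon optimizer [1] takes steepest descent steps in the spectral norm. Given a momentum matrix $M\in\mathbb R^{n\times p}$, $n\ge p$, and a subspace $\mathcal T\subset\mathbb R^{n\times p}$ of admissible directions, its step is defined by the linear minimization oracle (LMO)
$$
\min\ \langle M,B\rangle\quad\text{subject to}\quad \|B\|_2\le1,\quad B\in\mathcal T. \tag{1}
$$
If all directions are admissible, the negative polar factor $-\operatorname{msign}(M)$ is a solution.

On the Stiefel manifold $\mathrm{St}(n,p)=\{X\mid X^\top X=I_p\}$, the subspace is
$$
T_X\mathrm{St}(n,p)=\{B\mid X^\top B+B^\top X=0\}.
$$
Solonko, Molozhavenko and Rakhuba [2] discovered that one polar factor still suffices. Their Skewon update is
$$
B=-\Phi\big(\operatorname{msign}(\Phi^*M)\big) \tag{2}
$$
with $\Phi(Y)=\operatorname{skew}(Y)X$. It is exact because $\Phi$ maps the spectral-norm unit ball of $\mathbb R^{n\times n}$ onto the feasible set.

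We ask how far this construction extends when the constraints change. We allow approximate solutions, and we allow any linear map $\Phi$, independent of $M$, that sends a spectral-norm ball of any order into the feasible set. Let $D(\mathcal T)$ be the best approximation ratio achievable in this way. The result of [2] gives $D=1$ on the Stiefel manifold, and the normalized gradient gives $D\le\sqrt p$ for every subspace. We show that the latter bound is sharp up to a constant.

We obtain the following results.

- We bound $D(\mathcal T)$ from below in terms of two rearrangements of a matrix describing the constraints (Section 3). Up to constants, lower bounds on $D$ persist if the update (2) is afterwards rescaled to unit norm (Section 2).
- We construct explicit manifolds, one contained in a Stiefel manifold and one containing it, with tangent spaces for which $D=\Theta(\sqrt p)$ (Section 4).
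- We show that $d\le np/4$ additional Gaussian constraints give $D=\Theta(1+\sqrt{d/p})$ with high probability if $n=O(p)$. We also construct zero patterns with $n=p^{O(\log p)}$ and $D=\Omega(\sqrt{p/\log p})$ (Section 4).
- If $X$ in the tangent equation is replaced by a full-rank matrix whose singular values meet $\nu$ dyadic intervals, then $D=\Theta(\log(1+\nu))$ (Section 5).

The bounds are asymptotic, and their constants are not optimized. They do not apply to iterative solvers for (1).

### 1.1 Related Work

Before [2], problem (1) on the Stiefel manifold was treated by inner iterations, as in [3]. The exact solution rests on the Davis–Kahan–Weinberger completion theorem [4]. Riemannion [5] projects, orthogonalizes and projects again on the fixed-rank manifold. The iMuon framework [6] gives sufficient conditions for this procedure to be exact, and uses a blockwise norm on the Stiefel manifold. Up to scaling, both updates have the form (2).

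By duality, $D(\mathcal T)$ is the least distortion of a linear embedding of a quotient of the nuclear-norm space into the trace class. Naor, Pisier and Schechtman [7] and Regev and Vidick [8] prove lower bounds for the trace class when the target dimension is restricted, whereas here it is arbitrary. The closest commutative result is that of Figiel and Johnson [9] on subspaces of $\ell_\infty^n$. It uses the Gordon–Lewis constant, which is unbounded already for full matrix spaces and so gives no obstruction here. Hardy's inequality for trace-class-valued functions, studied by Blasco and Pełczyński [10], does hold in every dimension. It gives logarithmic bounds, and Section 5 applies this known technique. We know of no earlier polynomial lower bound on $D(\mathcal T)$.

Our argument starts from the noncommutative Khintchine inequality [11] in the two-index form of Haagerup and Pisier [12]. The new step shows that suitable constraints force all terms of their decomposition to be small in one Euclidean norm. The permutation in our explicit example belongs to the class known as 2-unitary matrices in quantum information [13].

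### 1.2 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Adjoints and the orthogonal projection $\mathcal P_{\mathcal T}$ refer to $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The symmetric and skew-symmetric parts of $A$ are $\operatorname{sym}(A)$ and $\operatorname{skew}(A)$. For a compact SVD $A=U\Sigma V^\top$, put $\operatorname{msign}(A)=UV^\top$. The matrix units are $E_{ij}$. A Gaussian matrix has independent standard normal entries. The letters $c,C$ denote positive absolute constants.

For a subspace $\mathcal T$, put
$$
K_{\mathcal T}=\{B\in\mathcal T\mid\|B\|_2\le1\},\qquad h_{\mathcal T}(M)=\max_{B\in K_{\mathcal T}}\langle M,B\rangle .
$$
The optimal value of (1) is $-h_{\mathcal T}(M)$.

A linear operator $O$ on $\mathbb R^{n\times p}$ is identified with the matrix $O_{ij,kl}=\langle E_{ij},OE_{kl}\rangle$. Its *realignment* $O^R\in\mathbb R^{n^2\times p^2}$ and *partial transpose* $O^\Gamma\in\mathbb R^{np\times np}$ are defined by
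$$
O^R_{ik,jl}=O_{ij,kl},\qquad O^\Gamma_{il,kj}=O_{ij,kl}.
$$

## 2 Lifted problem

This section defines the class of updates and records its basic properties.

Let $\mathcal T\subset\mathbb R^{n\times p}$ be a nonzero subspace, $n\ge p$. A *lift* of $\mathcal T$ is a linear map $\Phi:\mathbb R^{m\times m}\to\mathcal T$, for any $m$, such that $\|\Phi(Y)\|_2\le\|Y\|_2$. Its adjoint vanishes on $\mathcal T^\perp$ and does not increase the nuclear norm. The lifted problem
$$
\min\ \langle M,\Phi(Y)\rangle\quad\text{subject to}\quad\|Y\|_2\le1
$$
has value $-\|\Phi^*M\|_*$ and yields the update (2). The *loss* of $\Phi$ is the least $D\in[1,\infty]$ such that
$$
h_{\mathcal T}(M)\le D\,\|\Phi^*M\|_*\quad\text{for all }M. \tag{3}
$$
Both sides are support functions, so (3) is equivalent to $K_{\mathcal T}\subset D\,\Phi(\{Y\mid\|Y\|_2\le1\})$. We define $D(\mathcal T)$ as the infimum of the losses of all lifts.

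**Remark 1.** Zero padding and block-diagonal matrices show that (2) includes all finite sums $-\sum_s\Phi_s(\operatorname{msign}(\Phi_s^*M))$ with rectangular polar factors. A lift may depend arbitrarily on the current point. Replacing the polar factor by another matrix of norm at most one cannot improve the objective.

**Proposition 1.**

(a) $D(\mathcal T)\le\sqrt p$. Also, $D(\mathcal T)\le a$ if a linear projection $P$ onto $\mathcal T$ satisfies $\|PB\|_2\le a\|B\|_2$ for all $B$.

(b) If a linear map $L:\mathcal T\to\mathcal T'$ satisfies $K_{\mathcal T'}\subset L(K_{\mathcal T})\subset aK_{\mathcal T'}$, then $D(\mathcal T')\le aD(\mathcal T)$.

(c) For a Gaussian matrix $G$, we have $\mathbb E\,h_{\mathcal T}(G)\ge\dim\mathcal T/(\pi\sqrt n)$.

*Proof.* (a) Take an orthonormal basis $B_1,\dots,B_m$ of $\mathcal T$ and set $\Phi(Y)=\sum_sY_{s1}B_s$. This is a lift, and
$$
\|\Phi^*M\|_*=\|\mathcal P_{\mathcal T}M\|_F\ge h_{\mathcal T}(M)/\sqrt p .
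$$
Its update is the normalized gradient step $-\mathcal P_{\mathcal T}M/\|\mathcal P_{\mathcal T}M\|_F$. For the second claim, use $P/a$.

(b) If $\Phi$ has loss $D$, then $L\Phi/a$ is a lift of $\mathcal T'$ with loss at most $aD$.

(c) Let $G'=\mathcal P_{\mathcal T}G$. Then $\|G'\|_F^2=\langle G,G'\rangle\le h_{\mathcal T}(G)\|G'\|_2$, so the Cauchy–Schwarz inequality gives
$$
\tfrac2\pi\dim\mathcal T\le(\mathbb E\|G'\|_F)^2\le\mathbb E\,h_{\mathcal T}(G)\cdot\mathbb E\|G'\|_2 .
$$
Since $G'=\mathbb E[G\mid G']$, we have $\mathbb E\|G'\|_2\le\mathbb E\|G\|_2\le2\sqrt n$. ∎

One could also compute the direction (2) first and normalize it afterwards. This changes the optimal ratio by at most a constant factor.

**Proposition 2.** Let $\Phi:\mathbb R^{m\times m}\to\mathcal T$ be linear and onto, and let $g(M)=\Phi(\operatorname{msign}(\Phi^*M))$. Suppose that
$$
\langle M,g(M)\rangle/\|g(M)\|_2\ge h_{\mathcal T}(M)/D'
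$$
for all nonzero $M\in\mathcal T$. Then $D'\ge(D(\mathcal T)-2)/4$.

*Proof.* The proof is in Section A.1. ∎

If $\Phi$ is not onto, then $g$ vanishes at a nonzero $M\in\mathcal T$, and no finite ratio is possible.

## 3 A lower bound for all lifts

We now show that, under suitable constraints, a Euclidean norm controls $\|\Phi^*M\|_*$ on average, whatever the order $m$ of the lift.

For positive definite $\rho,\sigma\in\mathbb R^{m\times m}$, let $\mathcal S(Y)=\rho Y+Y\sigma$ and define
$$
\langle A,B\rangle_{\rho,\sigma}=\langle A,\mathcal S^{-1}B\rangle=\int_0^\infty\operatorname{tr}\big(A^\top e^{-t\rho}Be^{-t\sigma}\big)\,dt .
$$
Inversion reverses the semidefinite order, so $\|A\|_{\rho,\sigma}$ does not increase when $\rho$ or $\sigma$ increases. Applying $\langle Y,A\rangle\le\langle Y,\mathcal SY\rangle^{1/2}\|A\|_{\rho,\sigma}$ to $Y=\operatorname{msign}(A)$ gives
$$
\|A\|_*\le(\operatorname{tr}\rho+\operatorname{tr}\sigma)^{1/2}\,\|A\|_{\rho,\sigma}. \tag{4}
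$$

An *array* is a family $F=(F_{ij})_{i\le n,\,j\le p}$ of $m\times m$ matrices. For arrays, we set
$$
\langle F,F'\rangle_{\rho,\sigma}=\sum_{i,j}\langle F_{ij},F'_{ij}\rangle_{\rho,\sigma},\qquad (OF)_{ij}=\sum_{k,l}O_{ij,kl}F_{kl}.
$$
An array has four *arrangements* as a block matrix: a single block row $[F]_{\rm r}$, a single block column $[F]_{\rm c}$, the matrix $[F]_1$ with $F_{ij}$ in position $(i,j)$, and the matrix $[F]_2$ with $F_{ij}$ in position $(j,i)$.

**Proposition 3 (Haagerup–Pisier [12]).** Let $u_i,v_j$ be independent uniform signs. Every array has a decomposition $F=F^{\rm r}+F^{\rm c}+F^1+F^2$ with
$$
\sum_{a\in\{{\rm r},{\rm c},1,2\}}\big\|[F^a]_a\big\|_*\le36\,\mathbb E\Big\|\sum_{i,j}u_iv_jF_{ij}\Big\|_* .
$$

*Proof.* Section A.2 contains a proof of this real version. ∎

**Proposition 4.** Let $\Phi$ be a lift and $F_{ij}=\Phi^*(E_{ij})/(36\sqrt{np})$. There are positive definite matrices $\rho,\sigma$, each of trace at most $4$, and a decomposition
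$$
F=F^0+F^1+F^2,\qquad F^1_{ij}=\alpha_i\beta_j,\qquad F^2_{ij}=\gamma_j\zeta_i,
$$
with the following properties.

(a) In each of the four families of matrices $(\alpha_i),(\beta_j),(\gamma_j),(\zeta_i)$, the squared Frobenius norms sum to at most $1$. Moreover,
$$
\sum_i\alpha_i\alpha_i^\top\preceq\rho,\quad\sum_j\gamma_j\gamma_j^\top\preceq\rho,\quad\sum_j\beta_j^\top\beta_j\preceq\sigma,\quad\sum_i\zeta_i^\top\zeta_i\preceq\sigma .
$$

(b) $\|F^0\|_{\rho,\sigma}\le2$.

(c) For every linear operator $O$ on $\mathbb R^{n\times p}$ and $a=1,2$,
$$
|\langle F^a,OF^a\rangle_{\rho,\sigma}|\le2\|O^R\|_2,\qquad|\langle F^1,OF^2\rangle_{\rho,\sigma}|\le2\|O^\Gamma\|_2 .
$$

*Proof.* Sign vectors satisfy $\|\Phi^*(uv^\top)\|_*\le\sqrt{np}$. Hence Proposition 3 gives a decomposition in which all four nuclear norms are at most $1$. Splitting the SVDs of $[F^1]_1$ and $[F^2]_2$ as $(U\Sigma^{1/2})(\Sigma^{1/2}V^\top)$ gives the factors and their Frobenius bounds.

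Put $F^0=F^{\rm r}+F^{\rm c}$. Let $\rho_0=([F^{\rm r}]_{\rm r}[F^{\rm r}]_{\rm r}^\top)^{1/2}$ and $\sigma_0=([F^{\rm c}]_{\rm c}^\top[F^{\rm c}]_{\rm c})^{1/2}$, and define
$$
\rho=\rho_0+\sum_i\alpha_i\alpha_i^\top+\sum_j\gamma_j\gamma_j^\top+\frac Im,\qquad
\sigma=\sigma_0+\sum_j\beta_j^\top\beta_j+\sum_i\zeta_i^\top\zeta_i+\frac Im .
$$
The trace bounds and (a) follow. Since $\rho_0\preceq\rho$,
$$
\|F^{\rm r}\|_{\rho,\sigma}^2\le\operatorname{tr}(\rho_0\rho^{-1}\rho_0)\le\operatorname{tr}\rho_0\le1 .
$$
The same bound holds for $F^{\rm c}$, which proves (b).

For (c), cyclicity of the trace gives
$$
\begin{aligned}
\langle F^1_{ij},F^1_{kl}\rangle_{\rho,\sigma}&=\int_0^\infty\big\langle\alpha_i^\top e^{-t\rho}\alpha_k,\ \beta_je^{-t\sigma}\beta_l^\top\big\rangle\,dt,\\
\langle F^2_{ij},F^2_{kl}\rangle_{\rho,\sigma}&=\int_0^\infty\big\langle\gamma_j^\top e^{-t\rho}\gamma_l,\ \zeta_ie^{-t\sigma}\zeta_k^\top\big\rangle\,dt,\\
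\langle F^1_{ij},F^2_{kl}\rangle_{\rho,\sigma}&=\int_0^\infty\big\langle\alpha_i^\top e^{-t\rho}\gamma_l,\ \beta_je^{-t\sigma}\zeta_k^\top\big\rangle\,dt .
\end{aligned}
$$
The first two integrands pair a family indexed by $(i,k)$ with a family indexed by $(j,l)$. The third pairs $(i,l)$ with $(k,j)$. Multiplying by $O_{ij,kl}$ and summing therefore produces the bilinear form of $O^R\otimes I$ in the first two cases, and that of $O^\Gamma\otimes I$ in the third.

By (a),
$$
\sum_{i,l}\|\alpha_i^\top e^{-t\rho}\gamma_l\|_F^2=\operatorname{tr}\Big[e^{-t\rho}\Big(\sum_i\alpha_i\alpha_i^\top\Big)e^{-t\rho}\Big(\sum_l\gamma_l\gamma_l^\top\Big)\Big]\le\operatorname{tr}(\rho^2e^{-2t\rho}).
$$
The integral of the right side is $\operatorname{tr}\rho/2\le2$. The other five families obey the same bound, with $\rho$ or $\sigma$. The Cauchy–Schwarz inequality in $t$ now gives (c). ∎

**Theorem 1 (General lower bound).** Let $\mathcal T\subset\mathbb R^{n\times p}$, $n\ge p$, be a nonzero subspace. Let $Q$ be a positive semidefinite operator on $\mathbb R^{n\times p}$ with range in $\mathcal T^\perp$. For $\theta>0$, put
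$$
O=Q-\theta I,\qquad\delta=\max\{\theta,\ \|Q\|_2,\ \|O^R\|_2,\ \|O^\Gamma\|_2\}.
$$
Then
$$
D(\mathcal T)\ge\frac1{2000}\cdot\frac{\dim\mathcal T}{np}\cdot\sqrt{\frac{p\,\theta}{\delta}} .
$$

*Proof.* Fix a lift $\Phi$, apply Proposition 4, and put $H=F^1+F^2$. Since $\Phi^*$ vanishes on the range of $Q$, we have $QF=0$. Thus
$$
\langle H,QH\rangle_{\rho,\sigma}=\langle F^0,QF^0\rangle_{\rho,\sigma}\le4\delta .
$$
The operator $O$ is symmetric, so part (c) gives $|\langle H,OH\rangle_{\rho,\sigma}|\le8\delta$. Subtracting, we obtain $\theta\|H\|_{\rho,\sigma}^2\le12\delta$. Consequently,
$$
\|F\|_{\rho,\sigma}\le2+\sqrt{12\delta/\theta}\le6\sqrt{\delta/\theta}.
$$
For a Gaussian matrix $G$, we have $\mathbb E\|\sum G_{ij}F_{ij}\|_{\rho,\sigma}^2=\|F\|_{\rho,\sigma}^2$. By (4),
$$
\mathbb E\|\Phi^*G\|_*\le36\sqrt{np}\cdot\sqrt8\cdot6\sqrt{\delta/\theta}.
$$
Take expectations in (3) with $M=G$, and use Proposition 1(c) and $216\sqrt8\,\pi<2000$. ∎

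**Remark 2.** For skew-symmetric $p\times p$ matrices, take $Q=I+O$, where $O$ is transposition. Then $\|O^R\|_2=1$ but $\|O^\Gamma\|_2=p$, so the bound is trivial. The large partial transpose permits $F^1$ and $F^2$ to cancel on $\mathcal T^\perp$. Skewon uses this cancellation between the two terms of $MX^\top-XM^\top$.

## 4 Modified Stiefel constraints

We apply the preceding estimates to two kinds of modification. For a subspace $\mathcal V\subset\mathbb R^{N\times p}$, we add linear equations by setting
$$
\mathcal M^+(\mathcal V)=\Big\{\begin{bmatrix}X_1\\X_2\end{bmatrix}\in\mathrm{St}(p+N,p)\ \Big|\ X_2\in\mathcal V\Big\},\qquad X_0=\begin{bmatrix}I_p\\0\end{bmatrix}.
$$
For a subspace $\mathcal V\subset\mathbb R^{q\times q}$ and $n>p=2q$, we remove orthogonality equations by setting
$$
\mathcal M^-(\mathcal V)=\big\{[X_1\ X_2]\ \big|\ X_1,X_2\in\mathrm{St}(n,q),\ X_1^\top X_2\in\mathcal V\big\}\supset\mathrm{St}(n,p).
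$$

**Proposition 5.** Let $\mathcal V\ne\{0\}$. The set $\mathcal M^+(\mathcal V)$ is a smooth manifold near $X_0$, and $\mathcal M^-(\mathcal V)$ is a smooth manifold near every $X\in\mathrm{St}(n,p)$. At each of these points, the tangent space $\mathcal T$ satisfies $D(\mathcal T)\ge D(\mathcal V)$.

*Proof.* On $\mathbb R^{p\times p}\times\mathcal V$, the differential of $X\mapsto X^\top X$ at $X_0$ maps onto the symmetric matrices. Hence $\mathcal M^+(\mathcal V)$ is smooth there. Its tangent vectors have a skew-symmetric upper block and a lower block in $\mathcal V$. Taking the lower block maps $K_{\mathcal T}$ onto $K_{\mathcal V}$.

On $\mathbb R^{n\times p}$, the same map is a submersion at every $X\in\mathrm{St}(n,p)$. So $\mathcal M^-(\mathcal V)$ is smooth at $X$, and
$$
\mathcal T=\Big\{B\ \Big|\ \operatorname{sym}(X^\top B)=\begin{bmatrix}0&V\\V^\top&0\end{bmatrix}\text{ for some }V\in\mathcal V\Big\}.
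$$
Here $\|V\|_2\le\|B\|_2$, with equality when $B$ is $X$ times the displayed block matrix. Thus $B\mapsto V$ maps $K_{\mathcal T}$ onto $K_{\mathcal V}$. Proposition 1(b) applies in both cases. ∎

Our main example replaces transposition, in the definition of a skew-symmetric matrix, by another pairing of the off-diagonal entries.

**Theorem 2 (Maximal loss).** Let $q>1$ be coprime to $6$. With indices taken modulo $q$, let
$$
\mathcal V_q=\{V\in\mathbb R^{q\times q}\mid V_{i,j}=-V_{2i-j,\,3i-2j}\ \text{for all }i,j\}.
$$
Then $c\sqrt q\le D(\mathcal V_q)\le\sqrt q$. Consequently, $c\sqrt p\le D(\mathcal T)\le\sqrt p$ for the tangent space $\mathcal T$ of

- $\mathcal M^+(\mathcal V_q)\subset\mathrm{St}(2p,p)$ at $X_0$, where $p=q$;
- $\mathcal M^-(\mathcal V_q)$ at every point of $\mathrm{St}(n,p)$, where $p=2q$.

*Proof.* The map $(i,j)\mapsto(k,l)=(2i-j,3i-2j)$ is an involution, and its fixed points are the pairs with $i=j$. Hence $\dim\mathcal V_q=q(q-1)/2$. Let $O$ be its permutation matrix. Then $Q=I+O$ is positive semidefinite, has norm $2$, and has range $\mathcal V_q^\perp$.

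The linear maps sending $(i,j)$ to $(i,k)$, $(j,l)$, $(i,l)$ and $(k,j)$ have determinants $-1$, $-3$, $-2$ and $2$. All four are bijections modulo $q$. Therefore $O^R$ and $O^\Gamma$ are permutation matrices, and Theorem 1 applies with $\theta=1$ and $\delta=2$. Propositions 1(a) and 5 give the remaining claims. ∎

**Remark 3.** The function $h_{\mathcal V_q}$ is the quotient of the nuclear norm by $\mathcal V_q^\perp$. The adjoint of any contractive embedding of this quotient into $(\mathbb R^{m\times m},\|\cdot\|_*)$ is a lift. Every linear embedding, for every $m$, thus has distortion $\Omega(\sqrt q)$. Distortion $\sqrt q$ is already achieved by a Euclidean norm.

Random constraints show how the loss grows between the two extremes.

**Theorem 3 (Random constraints).** Fix $X\in\mathrm{St}(n,p)$ with $n>p$, and let $1\le d\le np/4$. For independent Gaussian matrices $G_1,\dots,G_d$, put
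$$
\mathcal T=\{B\in T_X\mathrm{St}(n,p)\mid\langle G_s,B\rangle=0,\ s=1,\dots,d\}.
$$
With probability at least $1-Ce^{-cn}$,
$$
c\sqrt{\frac pn}\sqrt{\frac dn}\le D(\mathcal T)\le C\Big(1+\sqrt{\frac dn}\Big).
$$
In particular, $D(\mathcal T)=\Theta(1+\sqrt{d/p})$ on this event when $n=O(p)$.

*Proof.* The proof is in Section A.3. ∎

For tall matrices, prescribing zeros is enough to cause almost the maximal loss.

**Theorem 4 (Prescribed zeros).** Let $p\ge2$ and $k\ge1$. Suppose that a uniformly random row of $\varepsilon\in\{\pm1\}^{N\times p}$ consists of $2k$-wise independent uniform signs. Let
$$
\mathcal V=\{V\in\mathbb R^{N\times p}\mid V_{ij}=0\text{ whenever }\varepsilon_{ij}=-1\}.
$$
Then
$$
D(\mathcal V)\ge c\,k^{-1/2}\,p^{k/(2k+2)}.
$$
The same bound holds for the tangent space of $\mathcal M^+(\mathcal V)$ at $X_0$.

*Proof.* The proof is in Section A.4. ∎

Explicit matrices $\varepsilon$ with $N\le(2p)^k$ are given in [14]. Taking $k=\lceil\log_2p\rceil$ gives a loss of $\Omega(\sqrt{p/\log p})$ with $N=p^{O(\log p)}$.

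**Remark 4.** Take $k=1$, pad $\mathcal V$ with zero columns to make it square, and form $\mathcal M^-(\mathcal V)$. Its elements have unit columns, with a prescribed set of pairs required to be orthogonal. Thus releasing some pairs of columns from orthogonality can already force a loss of $\Omega(p^{1/4})$, where $p$ is the total number of columns.

## 5 Non-orthonormal points

We next keep the form of the tangent equation and drop orthonormality. For $Z\in\mathbb R^{n\times p}$ of full column rank, $n>p$, let
$$
\mathcal T_Z=\{B\mid Z^\top B+B^\top Z=0\}.
$$
The generalized Stiefel manifold $X^\top HX=I$ corresponds to $Z=HX$. On $\mathrm{St}(n,p)$, a preconditioned constraint $\|LBR\|_2\le1$ with invertible $L,R$ corresponds to $Z=L^{-\top}XR$, in the variable $LBR$.

**Theorem 5.** Let $\nu$ be the number of intervals $[2^\ell,2^{\ell+1})$, $\ell\in\mathbb Z$, that contain a singular value of $Z$. Then
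$$
\frac{\ln\nu-3}{4\pi}\le D(\mathcal T_Z)\le13+2\lceil\log_2\nu\rceil .
$$

*Proof.* Let $s_1,\dots,s_p$ be the singular values of $Z$. After orthogonal changes of basis, $\mathcal T_Z$ consists of the matrices whose upper $p\times p$ block $A$ satisfies $s_iA_{ij}=-s_jA_{ji}$.

*Upper bound.* Put $\mu_{ij}=s_j/(s_i+s_j)$. Replacing $A$ by the entrywise product $\mu\circ(A-A^\top)$, and keeping the lower block, is a projection onto $\mathcal T_Z$. With $\ell_i=\lfloor\log_2s_i\rfloor$, write
$$
\mu_{ij}=\mathbf 1[\ell_i<\ell_j]+\sum_{r\in\mathbb Z}\mu^{(r)}_{ij},
$$
where $\mu^{(r)}$ is supported on $\ell_i-\ell_j=r$. On this set it equals $s_j/(s_i+s_j)$ if $r\ge0$, and $-s_i/(s_i+s_j)$ if $r<0$.

The first term is a triangular truncation with $\nu$ blocks. Repeated halving, as in [15], bounds its norm as a multiplier by $\lceil\log_2\nu\rceil$. The blocks of $\mu^{(r)}$ occupy disjoint rows and columns. On each block, the identity $(s_i+s_j)^{-1}=\int_0^\infty e^{-ts_i}e^{-ts_j}dt$ bounds the multiplier norm by $2^{1-|r|}$. These bounds sum to $6$. The projection therefore has norm at most $1+2(6+\lceil\log_2\nu\rceil)$, and Proposition 1(a) applies.

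*Lower bound.* We may assume $q=\lceil\nu/3\rceil\ge2$. Choosing every third occupied interval and relabeling gives $s_1,\dots,s_q$ with $s_{i+1}\ge4s_i$. Let $\mathcal U$ be the space of strictly upper triangular $q\times q$ matrices.

For $B\in\mathcal T_Z$, the leading $q\times q$ block is $U-U'$, where $U\in\mathcal U$ and $U'_{ji}=(s_i/s_j)U_{ij}$. Summing over diagonals gives $\|U'\|_2\le\|U\|_2/3$. Hence $\|U\|_2\le\frac32\|B\|_2$, and every $U\in\mathcal U$ arises from some $B$ with $\|B\|_2\le\frac43\|U\|_2$. Proposition 1(b), applied to $B\mapsto\frac43U$, gives $D(\mathcal U)\le2D(\mathcal T_Z)$.

We use Hardy's inequality for complex matrix polynomials $f(z)=\sum_{r\ge1}f_rz^r$:
$$
\sum_{r\ge1}\frac{\|f_r\|_*}{r}\le\pi\max_{|z|=1}\|f(z)\|_* .
$$
It follows from Sarason's factorization theorem [16] and Hilbert's inequality; see [10].

Let $\Phi$ be a lift of $\mathcal U$ with loss $D$. The complex-linear extension of $\Phi^*$ increases the nuclear norm by a factor of at most $2$. Let $J$ be the $q\times q$ upper shift. For $|z|=1$, the rank-one matrix $q^{-1}(z^{j-i})_{i,j}$ has nuclear norm $1$, and its image under $\Phi^*$ is $q^{-1}\sum_{r=1}^{q-1}z^r\Phi^*(J^r)$. Since $h_{\mathcal U}(J^r)\ge q-r$,
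$$
2\pi\ge\frac1D\sum_{r=1}^{q-1}\frac{q-r}{qr}\ge\frac{\ln q-1}{D}.
$$
Together with $q\ge\nu/3$, this proves the lower bound. ∎

## 6 Conclusion

The construction behind Skewon has no constant-factor extension to general constraints. For explicit modifications of the Stiefel equations, no lift of any size improves on the worst-case ratio of the normalized gradient by more than a constant. We also found the order of the optimal loss for Gaussian constraints with $n=O(p)$ and $d\le np/4$, and for full-rank non-orthonormal points. For zero patterns in tall matrices, a factor $\sqrt{\log p}$ remains between the bounds. For square zero patterns, the worst-case exponent lies between $1/4$ and $1/2$, and we have not determined it.

## Appendix A Additional proofs

### A.1 Proof of Proposition 2

Both $h=h_{\mathcal T}$ and $\varphi(M)=\|\Phi^*M\|_*$ are norms on $\mathcal T$. Scaling $\Phi$ does not affect the hypothesis. We may therefore assume that, on $\{M\in\mathcal T\mid h(M)=1\}$, the function $\varphi$ has minimum $1$ at $M_0$ and maximum $D$ at $M_1$. Then $\Phi/D$ is a lift with loss $D$, so $D\ge D(\mathcal T)$.

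The claim is trivial if $D\le2$. Otherwise, put $t=2/D$. By the triangle inequality, after replacing $M_1$ by $-M_1$ if necessary, the matrix $M=M_0+tM_1$ satisfies $\varphi(M)\ge tD=2$. Also $h(M)\ge1-t$.

For $g=g(M)$, we have $\langle M,g\rangle=\varphi(M)$ and $\langle M_0,g\rangle\le\varphi(M_0)=1$. Hence
$$
t\|g\|_2\ge t\langle M_1,g\rangle\ge\varphi(M)-1\ge\varphi(M)/2 .
$$
It follows that $D'\ge h(M)\|g\|_2/\varphi(M)\ge(1-t)/(2t)=(D-2)/4$. ∎

### A.2 Proof of Proposition 3

We use the truncation method of [17]. For an array $Z$, let $\|Z\|_{\max}$ be the largest spectral norm of its four arrangements. For a matrix-valued function $f(u,v)$, let $\hat f_{ij}=\mathbb E[u_iv_jf]$.

It suffices to find, whenever $\|Z\|_{\max}\le1$, a function $f$ with $\hat f=Z$ and $\|f\|_2\le36$ pointwise. Indeed, then
$$
\sum_{i,j}\langle F_{ij},Z_{ij}\rangle=\mathbb E\Big\langle\sum_{i,j}u_iv_jF_{ij},f\Big\rangle\le36\,\mathbb E\Big\|\sum_{i,j}u_iv_jF_{ij}\Big\|_*,
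$$
and the norm dual to $\|\cdot\|_{\max}$ is the minimum, over decompositions, of the sum of the four nuclear norms.

Put $g=\sum u_iv_jZ_{ij}$. Let $\xi(u,v)$ be a vector-valued function of degree at most one in $u$ and at most one in $v$. We claim that
$$
\|g\xi\|_{L^2}\le6\|\xi\|_{L^2},\qquad\|g^\top\xi\|_{L^2}\le6\|\xi\|_{L^2}. \tag{5}
$$
In the basis of multilinear monomials, multiplication by $u_i$ equals $a_i+a_i^*$. Here $a_i$ inserts $u_i$ if it is absent and gives zero otherwise. The operator $\sum_ia_ia_i^*$ multiplies each monomial by its degree in $u$. Thus, on inputs of degree at most one, the column $(a_i^*)_i$ has norm at most $1$ and the row $(a_i)_i$ has norm at most $\sqrt2$. The same statements hold for $v$.

Expanding both factors in $g$ gives four terms. Each applies a column of deletions, then one arrangement of $Z$, then a row of insertions. Their norms are at most $1,\sqrt2,\sqrt2,2$, with sum less than $6$. The array $(Z_{ij}^\top)$ has the same norm $\|\cdot\|_{\max}$, so (5) follows.

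Let $f_0$ be obtained from $g$ by clipping its singular values at $18$, and put $r=g-f_0$. Since $(s-18)_+\le s^2/72$, all vectors $x,y$ satisfy
$$
|x^\top ry|\le\|g^\top x\|\,\|gy\|/72 .
$$
The spectral norm of each arrangement of $\hat r$ is a supremum of $\mathbb E[\xi^\top r\eta]$ over $L^2$-unit functions covered by (5). For example, for $[\hat r]_1$ these are $\xi=\sum u_ix_i$ and $\eta=\sum v_jy_j$. For $[\hat r]_{\rm r}$, the function $\xi$ is constant and $\eta=\sum u_iv_jy_{ij}$. The other two cases exchange the roles of $\xi$ and $\eta$.

Therefore $\|Z-\hat f_0\|_{\max}\le36/72=1/2$. Repeating the construction on the remainder and summing the geometric series gives $f$. ∎

### A.3 Proof of Theorem 3

We use two standard facts. First, the singular values of an $a\times b$ Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [18]. Second, for a standard Gaussian vector $g$, the Hanson–Wright inequality [19] gives
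$$
\mathbb P\big(|g^\top Wg-\operatorname{tr}W|>t\big)\le2\exp\big(-c\min\{t^2/\|W\|_F^2,\ t/\|W\|_2\}\big).
$$
Note that $\dim T_X\mathrm{St}(n,p)=np-p(p+1)/2\ge np/2$, so $\dim\mathcal T\ge np/4$.

*Lower bound.* Take $Q=\sum_s\operatorname{vec}(G_s)\operatorname{vec}(G_s)^\top$ and $\theta=d$, so that $O=Q-\mathbb EQ$. The first fact gives $\|Q\|_2\le9np$ with the required probability.

For fixed unit vectors $x,y$, the variable $x^\top O^Ry$ is a centered quadratic form in the entries of $G_1,\dots,G_d$. Its matrix is $I_d\otimes W_0$, where $(W_0)_{ij,kl}=x_{ik}y_{jl}$ has Frobenius norm $1$. The same holds for $x^\top O^\Gamma y$, with entries $x_{il}y_{kj}$. In both cases, $I_d\otimes W_0$ has Frobenius norm $\sqrt d\le n$ and spectral norm at most $1$.

The relevant unit spheres have $1/4$-nets of size at most $9^{n^2}$. The Hanson–Wright inequality and a union bound give $\|O^R\|_2,\|O^\Gamma\|_2\le Cn^2$ with probability at least $1-Ce^{-n^2}$. Thus $\delta\le Cn^2$, and Theorem 1 yields $D(\mathcal T)\ge c\sqrt{pd}/n$.

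*Upper bound.* The matrices $H_s=G_s-X\operatorname{sym}(X^\top G_s)$ are independent standard Gaussian elements of $T_X\mathrm{St}(n,p)$. With the required probability, all $z\in\mathbb R^d$ satisfy
$$
\Big\|\sum_sz_sH_s\Big\|_F\ge\frac{\sqrt{np}}{10}\|z\|,\qquad\Big\|\sum_sz_sH_s\Big\|_2\le C(\sqrt n+\sqrt d)\|z\| .
$$
The first inequality follows from the singular value bound. For the second, $\sum_sz_s\,x^\top H_sy$ is Gaussian with variance at most $1$ for fixed unit $x,y,z$, and we take a union bound over $1/6$-nets of the three spheres.

Let $\Pi$ be the orthogonal projection onto the span of the $H_s$. Since $\|\Pi B\|_F\le\sqrt p\,\|B\|_2$, the two inequalities give
$$
\|\Pi B\|_2\le C(1+\sqrt{d/n})\|B\|_2 .
$$
The map $B\mapsto(I-\Pi)(B-X\operatorname{sym}(X^\top B))$ is a projection onto $\mathcal T$. Proposition 1(a) completes the proof. ∎

### A.4 Proof of Theorem 4

The columns of $\varepsilon$ are orthogonal, so $N\ge p$. Fix a lift $\Phi$ of $\mathcal V$ and apply Proposition 4 with $n=N$. For each row $i$, define
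$$
\rho_i=\rho+\frac Np\alpha_i\alpha_i^\top,\qquad\sigma_i=\sigma+\frac Np\zeta_i^\top\zeta_i .
$$
Steps 1–3 prove that
$$
\Lambda:=\sum_{i,j}\|F_{ij}\|_{\rho_i,\sigma_i}^2\le Ck\,p^{1/(k+1)}. \tag{6}
$$

*Step 1: the forbidden entries.* Let $O$ be the diagonal projection onto the entries with $\varepsilon_{ij}=-1$. Then $OF=0$ and $\|O^\Gamma\|_2\le1$. By Proposition 4,
$$
\|OF^1\|_{\rho,\sigma}^2+\|OF^2\|_{\rho,\sigma}^2=\|OF^0\|_{\rho,\sigma}^2-2\langle F^1,OF^2\rangle_{\rho,\sigma}\le8. \tag{7}
$$

*Step 2: reduction to a tail estimate.* Round the eigenvalues of $\rho_i$ up to powers of two. This gives a matrix $\tilde\rho_i=\sum_rrP_{i,r}$, where $r\in2^{\mathbb Z}$ and the $P_{i,r}$ are spectral projections. Put $w_{ij}=\|F^1_{ij}\|^2_{\tilde\rho_i,\sigma}$. Monotonicity gives
$$
\tfrac12\|F^1_{ij}\|^2_{\rho_i,\sigma_i}\le w_{ij}\le\|F^1_{ij}\|^2_{\rho,\sigma}.
$$
We can write $w_{ij}=\sum_r\langle A_{i,r},B_{j,r}\rangle$, with the positive semidefinite matrices
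$$
A_{i,r}=\alpha_i^\top P_{i,r}\alpha_i,\qquad B_{j,r}=\beta_j(rI+\sigma)^{-1}\beta_j^\top .
$$
We have $\sum_{i,r}\operatorname{tr}A_{i,r}\le1$. Since $\alpha_i\alpha_i^\top\preceq(p/N)\tilde\rho_i$, we also have $\|A_{i,r}\|_2\le pr/N$.

Let $\Delta_{i,r}=\sum_j(2\varepsilon_{ij}-1)B_{j,r}$. Use the identity $1=(2\varepsilon_{ij}-1)+4\cdot\mathbf 1[\varepsilon_{ij}=-1]$ and (7). For every $\lambda>0$, they give
$$
\sum_{i,j}w_{ij}\le32+\sum_{i,r}\langle A_{i,r},\Delta_{i,r}\rangle\le32+\lambda+p\sum_rr\,\mathbb E_i\operatorname{tr}(\Delta_{i,r}-\lambda I)_+ , \tag{8}
$$
where $\mathbb E_i$ averages over rows and $(\cdot)_+$ is the positive part.

*Step 3: the tail estimate.* Fix $r$ and $s>0$. Put $W=sI+\sum_jB_{j,r}$ and $S_j=W^{-1/2}B_{j,r}W^{-1/2}$, so that $\sum_jS_j\preceq I$. Let $n_i(s)$ be the number of eigenvalues of $\Delta_{i,r}$ above $s$. By Sylvester's law of inertia, this is the number of eigenvalues of $2\sum_j\varepsilon_{ij}S_j$ above $1$.

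The matrix Khintchine inequality [20] states that, for symmetric $S_j$ and independent uniform signs $u_j$,
$$
\mathbb E\operatorname{tr}\Big(\sum_ju_jS_j\Big)^{2k}\le(2k-1)!!\,\operatorname{tr}\Big(\sum_jS_j^2\Big)^k .
$$
The left side is unchanged for $2k$-wise independent signs, and $(2k-1)!!\le k^k$. Hence
$$
\mathbb E_i\,n_i(s)\le(4k)^k\operatorname{tr}\Big(\sum_jS_j^2\Big)^k .
$$

Let $V$ be the block column of the $S_j^{1/2}$, and let $S=\operatorname{diag}(S_j)$. Then $\|V\|_2\le1$ and $\sum_jS_j^2=V^\top SV$. Scalar Jensen's inequality, applied in an eigenbasis of $V^\top SV$, gives
$$
\operatorname{tr}(V^\top SV)^k\le\operatorname{tr}(V^\top S^kV)=\sum_j\operatorname{tr}S_j^{k+1}\le s^{-k-1}\sum_j\operatorname{tr}B_{j,r}^{k+1}.
$$
The matrix $B_{j,r}$ has the same nonzero eigenvalues as
$$
B'_j=(rI+\sigma)^{-1/2}\beta_j^\top\beta_j(rI+\sigma)^{-1/2},
$$
and $\sum_jB_j'\preceq\sigma(rI+\sigma)^{-1}\preceq I$. Therefore
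$$
\sum_j\operatorname{tr}B_{j,r}^{k+1}\le\sum_j\operatorname{tr}(B'_j)^2\le\operatorname{tr}\Big(\sum_jB_j'\Big)^2\le\operatorname{tr}\big[\sigma^2(rI+\sigma)^{-2}\big].
$$

Now $\operatorname{tr}(\Delta_{i,r}-\lambda I)_+=\int_\lambda^\infty n_i(s)\,ds$. Also $\sum_{r\in2^{\mathbb Z}}rx^2/(r+x)^2\le4x$ for $x>0$, and $\operatorname{tr}\sigma\le4$. The last term of (8) is thus at most $16p(4k/\lambda)^k$. Choosing $\lambda=4k\,p^{1/(k+1)}$ gives
$$
\sum_{i,j}\|F^1_{ij}\|^2_{\rho_i,\sigma_i}\le Ck\,p^{1/(k+1)} .
$$
The same argument applies to $(F^2_{ij})^\top=\zeta_i^\top\gamma_j^\top$, with $\rho$ and $\sigma$ exchanged. The corresponding sum for $F^0$ is at most $4$ by monotonicity. This proves (6).

*Step 4: the test matrix.* Choose a uniformly random set $\mathcal I$ of $p$ rows. Let $M$ be Gaussian on these rows and zero elsewhere. The elements of $\mathcal V$ supported on $\mathcal I$ form a space of $p\times p$ matrices with expected dimension $p^2/2$. Proposition 1(c) gives
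$$
\mathbb E\,h_{\mathcal V}(M)\ge p^{3/2}/(2\pi).
$$
Define
$$
\rho_{\mathcal I}=\rho+\frac Np\sum_{i\in\mathcal I}\alpha_i\alpha_i^\top,\qquad\sigma_{\mathcal I}=\sigma+\frac Np\sum_{i\in\mathcal I}\zeta_i^\top\zeta_i .
$$
Each has expected trace at most $5$, and they dominate $\rho_i$ and $\sigma_i$, respectively, for all $i\in\mathcal I$. Applying (4) with these weights, followed by the Cauchy–Schwarz inequality, gives
$$
\mathbb E\|\Phi^*M\|_*\le36\sqrt{Np}\cdot\sqrt{10}\cdot\Big(\frac pN\Lambda\Big)^{1/2}=36\sqrt{10}\,p\sqrt\Lambda .
$$
By (3) and (6), the loss of $\Phi$ is at least $c\,k^{-1/2}p^{k/(2k+2)}$. Proposition 5 transfers the bound to $\mathcal M^+(\mathcal V)$. ∎
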